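# The price of unbiased Monte-Carlo expectile computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard Monte-Carlo approximations of an expectile $\xi_\tau$ are biased in general. We study how far this can be remedied, at a fixed level $\tau\neq1/2$, by algorithms that know the mean and choose their number of independent draws sequentially. We construct an algorithm that is exactly unbiased for every distribution with finite positive variance. It matches the asymptotic variance and cost of the control variate method whenever $\mathbb E\sqrt{\log_+(1/|X-\xi_\tau|)}<\infty$. If $\sqrt{\log}$ is replaced by any nondecreasing function of smaller order, no algorithm is unbiased with finite variance and finite expected cost on the resulting class, even for densities on $[0,1]$. Near a nondegenerate, finitely supported distribution whose expectile is an atom $a$, any algorithm that is locally unbiased with variance at most $v$ needs at least $(1-o(1))\Delta^2\log(1/|\xi_\tau-a|)/(v\sqrt{2\pi e})$ draws on average. Here $\Delta$ is the jump of the asymptotic standard deviation of the control variate method across the atom. This constant is best possible.

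**Keywords:** Control variates, Expectiles, Information inequality, Newton-Raphson method, Sequential sampling, Unbiased estimation.

## 1 Introduction

Let $X$ have distribution $\mu$, distribution function $F$ and finite mean $m$. Its expectile of level $\tau\in(0,1)$, introduced by Newey and Powell (1987), is the unique zero $\xi_\tau=\xi_\tau(\mu)$ of

$$g(x)=\mathbb E\,\psi(X-x),\qquad\text{where }\psi(u)=\tau u_+-(1-\tau)(-u)_+ .$$

The level $1/2$ gives the mean, and reflecting $\mu$ exchanges $\tau$ and $1-\tau$, so we fix $\tau\in(1/2,1)$ throughout. At these levels expectiles are coherent and elicitable risk measures (Ziegel, 2016).

Daouia, Stupfler and Usseglio-Carleve (2024) studied their computation systematically. They give an exact formula for discrete distributions, a Newton-Raphson algorithm for continuous ones, and a Monte-Carlo method that corrects the sample expectile using $m$ as a control variate. Suppose that $\mu$ has finite positive variance and no atom at $\xi_\tau$. Their Theorem 3.1 shows that this method, run on $n$ draws, is asymptotically normal with variance $s^2(\mu)/n$, where in our notation

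$$s^2(\mu)=\frac{V(\mu)}{D(\xi_\tau)^2},\qquad V(\mu)=\min_{c\in\mathbb R}\operatorname{Var}(\psi(X-\xi_\tau)-cX),\qquad D(x)=\tau-(2\tau-1)F(x).\tag{1}$$

The method is unbiased only in the limit. Exact unbiasedness is valuable because independent runs can then be averaged to any accuracy. We ask when this theorem can be upgraded to exact unbiasedness, and what the upgrade costs.

The usual tool is the randomized telescoping sum of McLeish (2011) and Rhee and Glynn (2015), which Vihola (2018) showed can be asymptotically free for multilevel schemes. The closest construction is due to Blanchet et al. (2019), who debias solutions of convex stochastic programs. They require a twice continuously differentiable loss and exponential moments, and the expectile loss is not twice differentiable. Nonsmooth nested expectations are treated by Giles and Haji-Ali (2019) under density bounds and higher moment conditions.

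On the negative side, nondifferentiability obstructs unbiased estimation from samples of fixed size (Blumenthal and Cohen, 1968; Hirano and Porter, 2012), and sample expectiles have non-Gaussian limits at atoms (Holzmann and Klar, 2016). For sequential procedures, the inequality of Wolfowitz (1947) bounds the slope of the target. Nacu and Peres (2005) relate the running time of Bernoulli factories to smoothness, and Jacob and Thiery (2015) find obstructions caused by sign constraints. None of these results gives the threshold or the constant below.

We prove three main results.

- Under the condition $\mathbb E\sqrt{\log_+(1/|X-\xi_\tau|)}<\infty$, with only a finite positive variance, exact unbiasedness is asymptotically free (Theorem 2.1).
- Near a finitely supported distribution whose expectile is an atom, its cost at fixed variance diverges logarithmically, and we find the exact constant (Theorem 3.2).
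- No function of smaller order than $\sqrt{\log}$ suffices in the first result (Theorem 3.3). In particular, the assumptions of Daouia et al. (2024) do not allow the upgrade.

Section 2 constructs the unbiased algorithm. Section 3 states the information inequality behind both lower bounds, together with its consequences. Section 4 discusses the scope of the results, and all proofs are in Appendix A.

## 2 Unbiased computation with the Newton-Raphson remainder

An *algorithm* receives $\tau$, $m$, a random seed, and independent draws $X_1,X_2,\ldots$ from $\mu$. It chooses a stopping time $N\ge1$, its *cost*, and returns a measurable function $Z$ of the seed and of $X_1,\ldots,X_N$. It is *unbiased at* $\mu$ if $N<\infty$ almost surely, $\mathbb E|Z|<\infty$ and $\mathbb EZ=\xi_\tau(\mu)$. Subroutines may make no draw at all, and distinct steps always use fresh draws.

### 2.1 An exact formula for the remainder

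The function $g$ has right derivative $-D$, with $1-\tau\le D\le\tau$, so a Newton-Raphson step sends $x$ to $x+g(x)/D(x)$. The error of this step can be written without reference to $\xi_\tau$.

**Proposition 2.1.** *Let $\mu$ have a finite mean. Set $\epsilon_x(y)=1$ if $y>x$ and $\epsilon_x(y)=-1$ otherwise. For every $x\in\mathbb R$,*

$$\xi_\tau=x+\frac{g(x)}{D(x)}+(2\tau-1)\int\frac{(\epsilon_x(y)g(y))_+}{D(y)D(y-)}\,\mu(\mathrm dy).\tag{2}$$

The reciprocals in (2) are easy to estimate. Consider trials that draw $X$ and succeed with probability $\tau$ if $X>y$, and $1-\tau$ otherwise. The number $G_+(y)$ of trials up to the first success has mean $1/D(y)$. Using the event $X\ge y$ instead gives a variable $G_-(y)$ with mean $1/D(y-)$. Their second moments are bounded in terms of $\tau$. It remains to estimate the positive part of a mean.

### 2.2 The positive part of a mean

Suppose that we can draw copies of a variable $Y$ with mean $\theta$ and variance at most $\sigma^2$. Put

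$$t_k=2^k|\theta|,\qquad \ell=\ell(\theta)=\min\{k\ge1:t_k>1/2\},\qquad \ell(0)=\infty .$$

Thus $\ell\le\max(1,\log_2(1/|\theta|))$. The following two routines do not need to know $\sigma$.

**Routine $\mathsf{Test}(k,L)$**, for integers $k,L\ge1$. At stages $i=0,\ldots,\lceil\log_2(L\sqrt k)\rceil$, draw five batches of size $2^i4^k$. Return $0$ as soon as the median of the five batch means is at most $2^{-k}$. Return $1$ if this never happens.

**Routine $\mathsf{Pos}(j,\alpha)$**, for an integer $j\ge1$ and $\alpha\in\{0,1/2\}$.

1. Select the level $k\ge j$ with probability $\pi_k=k^{-\alpha}4^{-k}$. With the remaining probability, return $0$.
2. If $k=j$, set $\rho=1$. Otherwise compute the mean $\overline Y$ of $m_k=\lceil4^k/k^2\rceil$ draws and set $\rho=1/(1+m_k\overline Y^2)$. With probability $1-\rho$, return $0$.
3. Compute the mean $A$ of $4^k$ draws, $I=\mathsf{Test}(k,1)$ and $I'=\mathsf{Test}(k-1,1)$, with $I'=0$ if $k=j$. Return $R=A(I-I')/(\pi_k\rho)$.

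This is a randomized telescoping sum built from medians of means (Nemirovsky and Yudin, 1983). Step 2 saves effort far from the kink, an idea used in nested simulation by Broadie et al. (2011). The sum telescopes tests that rarely fire before their scale reaches $|\theta|$. The coarser levels then contribute little variance, which explains the square root below.

**Proposition 2.2.** *The routine $\mathsf{Pos}(j,\alpha)$ terminates almost surely, with $\mathbb E|R|\le C(1+|\theta|)$ and $\mathbb ER=\theta_+$. Its output and its cost $N$ satisfy the following bounds, where $C$ depends only on $\sigma$.*

*(i) If $\alpha=1/2$ and $\theta\ne0$, then $\mathbb ER^2+\mathbb EN\le C(\sqrt j\,4^j\theta_+^2+r_j(\ell))$, where $r_j(\ell)\le C\sqrt\ell$ and $r_j(\ell)\to0$ as $j\to\infty$.*

*(ii) If $\alpha=0$, then $\mathbb ER^2\le C(1+4^j\theta^2)$. Moreover, $\mathbb EN\le C\ell$ if $j<\ell$, and $\mathbb EN\le Cj^{3/4}$ if $j\ge\ell$.*

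### 2.3 The algorithm

Given $n\ge1$, let $n'=\lceil n^{2/3}\rceil$ and $j=\lceil\log\log(n+2)\rceil$.

1. From $n'$ pilot draws, compute the sample expectile $x$ and the least squares slope $c$ of $\psi(X_i-x)$ on $X_i$. Take $c=1/2$ if all these draws coincide.
2. Let $\widehat g$ be the average of $\psi(X_i-x)-c(X_i-m)$ over $n$ draws, and $\widehat u$ the average of $n'$ copies of $G_+(x)$.
3. Let $\overline\Xi$ be the average of $n$ copies of $\Xi=(2\tau-1)G_+(y)G_-(y)R$. In each copy, $y$ is drawn from $\mu$ and $R$ is the output of $\mathsf{Pos}(j,1/2)$ for $Y=\epsilon_x(y)\psi(X-y)$. The level in $\mathsf{Pos}$ is selected first. If none is selected, $\Xi=0$ and no draw is made.
4. Return $Z_n=x+\widehat g\,\widehat u+\overline\Xi$.

Write $N_n$ for the total cost, and let

$$\mathcal I(\mu)=\mathbb E\sqrt{\log_+(1/|X-\xi_\tau|)}\in[0,\infty].$$

**Theorem 2.1.** *Assume that $\mu$ has finite positive variance $\sigma^2$. Then $Z_n$ is unbiased at $\mu$ for every $n$. If $\mathcal I(\mu)<\infty$, then*

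$$n\operatorname{Var}Z_n\to s^2(\mu)\quad\text{and}\quad\mathbb EN_n/n\to1\qquad\text{as }n\to\infty .$$

*In addition, for every $n$ and with $C$ depending only on $\tau$ and an upper bound for $\sigma$,*

$$n\operatorname{Var}Z_n+\mathbb EN_n/n\le C(1+\mathcal I(\mu)).\tag{3}$$

**Example 2.1** (Densities in $L\sqrt{\log L}$). If $\mu$ has a density $f$ with $\int f\sqrt{\log_+f}<\infty$, then $\mathcal I(\mu)<\infty$ at every level. Indeed, for $|y-\xi_\tau|<1$, either $f(y)\le|y-\xi_\tau|^{-1/2}$ or $\log(1/|y-\xi_\tau|)\le2\log f(y)$.

**Example 2.2** (Insurance premiums). Consider a compound Poisson sum of positive claims having a bounded density and a finite variance. Its only atom is at $0<\xi_\tau$, and the rest of its distribution has a bounded density. Theorem 2.1 therefore applies in full, including to Pareto claims with any extreme value index below $1/2$.

## 3 Lower bounds

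### 3.1 An information inequality for second differences

Let $h$ satisfy $\int h\,\mathrm d\mu=0$, $\int h^2\,\mathrm d\mu=1$ and $|h|\le b$. Set $\mu_\theta=(1+\theta h)\mu$, with expectation $\mathbb E_\theta$. Expectiles are Lipschitz along such a path near $\theta=0$, so a bound on slopes cannot force the cost to diverge. The next inequality accumulates information over all scales.

**Theorem 3.1.** *Let $C_\star=\sqrt{2\pi e}/4$. For every $\varepsilon>0$ and $b\ge1$, there are $C<\infty$ and $\eta_0\in(0,1/(2b)]$, depending only on $\varepsilon$ and $b$, with the following property. Let $0<\delta<\eta\le\eta_0$ and $v>0$. Suppose that for all $|\theta|\le\eta$ an algorithm terminates almost surely under $\mu_\theta$, has mean $\zeta(\theta)=\mathbb E_\theta Z$, and satisfies $\mathbb E_\theta(Z-\zeta(0))^2\le v$. Then*

$$\int_\delta^\eta\frac{|\zeta(\theta)+\zeta(-\theta)-2\zeta(0)|}{2\theta^2}\,\mathrm d\theta\le\sqrt{v\,\mathbb E_0N}\left(C+\sqrt{(1+\varepsilon)C_\star\log(\eta/\delta)}\right).\tag{4}$$

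The cost enters (4) only at the distribution $\mu$ itself. The proof combines mixtures of exponential martingales, as in Robbins and Siegmund (1970), with a self-similar space-time function attached to a square root boundary. The latter technique goes back to Breiman (1967) and Davis (1976).

### 3.2 Discrete distributions: The exact constant

Let $\mu_0$ be nondegenerate with finite support $S$, and suppose that $a=\xi_\tau(\mu_0)\in S$. This means that $\tau$ is a breakpoint of the exact formula in Corollary 2.1 of Daouia et al. (2024). Let $\mathcal P$ be the set of distributions on $S$ with the same mean as $\mu_0$.

When $\mu\to\mu_0$ in $\mathcal P$, the standard deviation $s(\mu)$ has two limits, according to whether $\xi_\tau(\mu)$ lies above or below $a$. Their difference is

$$\Delta=\sqrt{V(\mu_0)}\left(\frac1{D(a)}-\frac1{D(a-)}\right),$$

with $D$ computed under $\mu_0$. It is positive because $S$ has points on both sides of $a$, so that $\psi(\cdot-a)$ is not affine on $S$.

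**Theorem 3.2.** *Fix $v>0$. Let $\mathcal A(v)$ be the set of algorithms that are unbiased, with variance at most $v$, on some neighborhood of $\mu_0$ in $\mathcal P$. The limits below are taken as $\mu\to\mu_0$ in $\mathcal P$ with $\xi_\tau(\mu)\ne a$.*

*(i) Every algorithm in $\mathcal A(v)$ has $\mathbb E_{\mu_0}N=\infty$ and*

$$\liminf\frac{\mathbb E_\mu N}{\log(1/|\xi_\tau(\mu)-a|)}\ge\frac{\Delta^2}{v\sqrt{2\pi e}}.$$

*(ii) For every $\varepsilon>0$, some algorithm in $\mathcal A(v)$ has*

$$\limsup\frac{\mathbb E_\mu N}{\log(1/|\xi_\tau(\mu)-a|)}\le\frac{\Delta^2}{v\sqrt{2\pi e}}+\varepsilon .$$

**Example 3.1** (Three points). Put masses $3/8$, $1/2$, $1/8$ on $0,1,2$ and take $\tau=3/4$. Then $a=1$, $V(\mu_0)=3/224$, $D(1)=5/16$ and $D(1-)=9/16$, so $\Delta^2=128/4725$. Here $\mathcal P$ is a known one-parameter family with explicit expectiles. Even so, no algorithm is unbiased with bounded variance and finite expected cost throughout a neighborhood of $\mu_0$.

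The algorithm in (ii) relies on an estimator of $|\theta|$, where $\theta=\mathbb EY$ and $|Y|\le1$. Fix $\varepsilon\in(0,1)$ and define, for $n\ge2$,

$$U_n=\frac1{n(n-1)}\sum_{\substack{i,i'\le n\\ i\ne i'}}Y_iY_{i'},\qquad q_n=\frac12\left((U_n)_++\frac\varepsilon n\right).$$

Let $\overline q_{n+1}$ be the average of $q_n$ over the $n+1$ leave-one-out subsamples of $Y_1,\ldots,Y_{n+1}$. Jensen's inequality gives $q_{n+1}\le\overline q_{n+1}$. A *screening sample* survives size $2$ with probability $q_2$. Having survived size $n$, it receives one more draw and survives with probability $q_{n+1}/\overline q_{n+1}$. This use of reverse-time martingales is borrowed from Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).

**Routine $\mathsf{Abs}(\varepsilon,L)$.** For $k=1,2,\ldots$, proceed as follows.

1. Extend the screening sample to size $n_k=L4^k$. Return $0$ as soon as it fails to survive.
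2. Run $\mathsf{Test}(k,L)$ for $Y$ and for $-Y$. If both return $0$, move to the next $k$.
3. Otherwise return $H_k/q_{n_k}$. Here $H_k$ averages $n_k$ copies of $R+R'$, where $R$ and $R'$ are outputs of $\mathsf{Pos}(k,0)$ for $Y$ and for $-Y$.

**Proposition 3.1.** *For every $\varepsilon\in(0,1)$, there are $L$ and $\theta_0>0$ such that the following holds for all distributions of $Y$ on $[-1,1]$. The routine $\mathsf{Abs}(\varepsilon,L)$ terminates almost surely, and its output satisfies $\mathbb EZ=|\theta|$ and $\mathbb EZ^2\le2+\varepsilon$. If $0<|\theta|\le\theta_0$, then*

$$\mathbb EN\le\left(\frac{2\operatorname{Var}Y}{\sqrt{2\pi e}}+3\varepsilon\right)\log\frac1{|\theta|}.$$

### 3.3 Continuous distributions: The sharp threshold

**Theorem 3.3.** *Let $\mathcal D$ be the set of probability densities on $[0,1]$ with mean $1/2$.*

*(i) Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Lambda(t)=o(\sqrt{\log t})$ as $t\to\infty$. For every algorithm, there is $f\in\mathcal D$ satisfying*

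$$\int_0^1f\Lambda(f)<\infty\qquad\text{and}\qquad\sup_x\int_0^1\Lambda(1/|y-x|)f(y)\,\mathrm dy<\infty\tag{5}$$

*at which the algorithm is not unbiased, or has infinite variance, or has infinite expected cost.*

*(ii) Consider the algorithms that are unbiased with variance at most $1$ on $\{f\in\mathcal D:f\le M\}$. For $M\ge2$, their least worst-case expected cost on this class lies between two positive multiples of $\log M$, with constants depending only on $\tau$.*

Thus $\sqrt{\log}$ cannot be replaced by a function of smaller order in Theorem 2.1 or in Example 2.1, even if one gives up the variance (1) and asks only for finiteness.

## 4 Discussion

The control variate method can be made exactly unbiased at no first-order cost under a very weak condition on the mass near the expectile, and that condition has the optimal order. Discrete distributions are the simplest case for deterministic computation, but their breakpoints are what makes unbiased simulation expensive.

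We have counted draws only, and have not tuned the routines for practical use. The exact constant is established for finite supports, by an algorithm tailored to $\mu_0$. The level is fixed and the draws are independent, so extreme expectiles and Markov chain sampling are not covered.

## Appendix A Proofs of the theoretical results

We write $\xi=\xi_\tau$, and $\phi$ for the standard Gaussian density, so that $\phi(1)=1/\sqrt{2\pi e}$. Constants $C$ may change from line to line. The bounds on $D$ give

$$(1-\tau)|y-\xi|\le|g(y)|\le|y-\xi|.\tag{A1}$$

### Proof of Proposition 2.1

The Stieltjes measure of $1/D$ is $(2\tau-1)\mu(\mathrm dy)/(D(y)D(y-))$. Since $g$ is Lipschitz with $g'=-D$ almost everywhere, integration by parts gives

$$\int_{(u,u']}g\,\mathrm d(1/D)=\frac{g(u')}{D(u')}-\frac{g(u)}{D(u)}+u'-u .$$

Take $(u,u')=(x,\xi)$ if $x\le\xi$, and $(u,u')=(\xi,x)$ otherwise. The function $(\epsilon_xg)_+$ equals $g\mathbb 1_{(x,\xi]}$ in the first case and $-g\mathbb 1_{(\xi,x]}$ in the second. Both cases give (2). □

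### Proof of Proposition 2.2

*The test.* If the median at stage $i$ is at distance at least $u$ from $\theta$, so are three of the batch means. By Chebyshev's inequality, this has probability at most $10(\sigma^2/(2^i4^ku^2))^3$.

If $\theta\le2^{-k-1}$, stage $i$ is therefore passed with probability at most $C8^{-i}$. Using the last stage for the probability and summing over stages for the cost, we get

$$\mathbb P(\mathsf{Test}(k,L)=1)\le CL^{-3}k^{-3/2},\qquad\text{expected cost}\le C4^k\qquad(\theta\le2^{-k-1}).\tag{A2}$$

If $t_k\ge2$, an answer different from $\mathbb 1_{\{\theta>0\}}$ requires a deviation of at least $|\theta|/2$ at some stage. Hence, for every $\theta\ne0$,

$$\mathbb P(\mathsf{Test}(k,L)\ne\mathbb 1_{\{\theta>0\}})\le Ct_k^{-6},\qquad\text{cost}\le20L\sqrt k\,4^k,\tag{A3}$$

the probability bound being trivial for $t_k<2$.

*The mean.* At level $k$ we have $\mathbb EA^2\le C4^{-k}(1+t_k^2)$. For $k>j$, (A3) gives $\mathbb P(I\ne I')\le C\min(1,t_k^{-6})$. Thus

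$$\mathbb E|R|=\sum_{k\ge j}\mathbb E|A|\,\mathbb P(I\ne I')\le C(1+|\theta|).$$

Telescoping gives $\mathbb ER=\theta\lim_k\mathbb P(\mathsf{Test}(k,1)=1)=\theta_+$ if $\theta\neq0$. If $\theta=0$, every level has mean zero.

*Second moment and cost.* Let $k>j$. Then $\mathbb E(1/\rho)\le C(1+t_k^2)$. The inequality

$$1+m_k\theta^2\le2(1+m_k\overline Y^2)(1+m_k(\overline Y-\theta)^2)$$

also gives $\mathbb E\rho\le C/(1+t_k^2/k^2)\le C(k/t_k)^{1/4}$.

Level $k$ contributes at most $Ck^\alpha(1+t_k^2)^2\,\mathbb P(I\ne I')$ to $\mathbb ER^2$. Its Step 2 contributes at most $2k^{-2}$ to $\mathbb EN$. By (A2) and (A3), we obtain the following bounds, up to constants.

| Level | Contribution to $\mathbb ER^2$ | Contribution of Step 3 to $\mathbb EN$ |
|---|---|---|
| $k<\ell$ | $k^{\alpha-3/2}$ | $k^{-\alpha}$ |
| $k\ge\ell$ | $k^\alpha t_k^{-2}$ | $k^{3/4-\alpha}t_k^{-1/4}$ |

Now consider level $j$. If $\theta\le2^{-j-1}$, its contribution to $\mathbb ER^2$ obeys the same table, and it contributes at most $Cj^{-\alpha}$ to $\mathbb EN$. If $\theta>2^{-j-1}$, these contributions are at most $Cj^\alpha4^j\theta^2$ and $Cj^{1/2-\alpha}$.

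Since $t_k>2^{k-\ell-1}$ for $k\ge\ell$, summation proves (ii). It also proves (i), with

$$r_j(\ell)=j^{-1/2}+\sum_{j\le k<\ell}k^{-1/2}+\sum_{k\ge\max(j,\ell)}\sqrt k\,2^{-(k-\ell)/4}.\qquad\square$$

### Proof of Theorem 2.1

As $\psi$ is $1$-Lipschitz, the variable $Y$ in Step 3 has variance at most $\sigma^2$ for all $x,y$. Applying (A1) to the empirical distribution of the pilot, at the point $\xi$, gives

$$\mathbb E(x-\xi)^2\le\frac{\sigma^2}{(1-\tau)^2n'}.\tag{A4}$$

The slope $c$ is a weighted average of difference quotients of $\psi$, so $c\in[1-\tau,\tau]$. By (A4) and the law of large numbers, it converges in probability to the minimizer in (1).

Proposition 2.2 shows that $Z_n$ is integrable. By (2), its conditional mean given the pilot is $\xi$. This proves unbiasedness. With a star denoting conditioning on the pilot, we then have

$$n\operatorname{Var}Z_n=\mathbb E\big[n\operatorname{Var}^*(\widehat g)\,\mathbb E^*\widehat u^2\big]+n\,\mathbb E\big[g(x)^2\operatorname{Var}^*\widehat u\big]+\mathbb E\operatorname{Var}^*\Xi .\tag{A5}$$

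Assume that $\mathcal I(\mu)<\infty$. Then $\xi$ is not an atom, so $D$ is continuous at $\xi$. The first integrand in (A5) is bounded by a constant and converges in probability to $s^2(\mu)$. The second term is at most $Cn/n'^2\to0$.

For the third term, put $\theta=\epsilon_x(y)g(y)$. This is positive only when $y$ lies between $x$ and $\xi$, so $\theta_+\le|x-\xi|$. The draws for $y$ and $G_\pm(y)$ are made with probability at most $C4^{-j}$. Proposition 2.2(i) and (A4) therefore bound both $\mathbb E\Xi^2$ and the expected cost of one copy of $\Xi$ by

$$C\left(4^{-j}+\frac{\sqrt j\,4^j}{n'}+\mathbb E\,r_j\big(\ell(g(X))\big)\right).$$

By (A1), $\mathbb E\sqrt{\ell(g(X))}\le C(1+\mathcal I(\mu))$. The last display is thus at most $C(1+\mathcal I(\mu))$, and it tends to $0$ by dominated convergence. Steps 1 and 2 cost $n+O(n')$ on average. Both limits and (3) follow. □

### A maximal inequality for Brownian motion

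**Lemma A.1.** *Let $B$ be a standard Brownian motion in some filtration, and let $\mathcal M_t^\theta=\cosh(\theta B_t)e^{-\theta^2t/2}$. For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all integrable stopping times $T$,*

$$K\int_0^\infty\mathbb P\Big(\sup_{t\le T}\mathcal M_t^\theta\ge K\Big)\frac{\mathrm d\theta}{\theta^3}\le(1+\varepsilon)C_\star\,\mathbb ET .$$

*Proof.* By monotone convergence, we may assume that $T$ is bounded. Define an even function $w$ by $w=0$ on $[-1,1]$ and

$$w(y)=2(y^2-1)\int_1^y\frac{\phi(1)-z\phi(z)}{(z^2-1)^2\phi(z)}\,\mathrm dz,\qquad y>1 .$$

The function $z\phi(z)$ is maximal at $1$, so the integrand is nonnegative and extends smoothly to $z=1$. Hence $w\ge0$, $w(1)=w'(1)=0$, and $w'$ is locally Lipschitz. L'Hôpital's rule gives

$$w(y)\sim2e^{-1/2}y^{-3}e^{y^2/2}\qquad(y\to\infty).\tag{A6}$$

For $y>1$ we have $\phi(y)\{(y^2-1)w'-2yw\}=2(\phi(1)-y\phi(y))$. Differentiating gives $w''-yw'+2w=2$. Consequently, $W(x,t)=t\,w(x/\sqrt t)$ satisfies

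$$\partial_tW+\tfrac12\partial_{xx}W=\mathbb 1_{\{x^2>t\}}\le1\qquad\text{off the curve }x^2=t .$$

The first derivatives of $W$ are locally Lipschitz for $t>0$, so Itô's formula applies by mollification. Starting at time $t_0>0$, localization and Fatou's lemma give

$$\mathbb E[W(B_T,T);\,T\ge t_0]\le t_0\int w\phi+\mathbb ET .$$

The integral is finite by (A6). Letting $t_0\downarrow0$, we obtain

$$\mathbb E\big[T\,w(B_T/\sqrt T);\,T>0\big]\le\mathbb ET .\tag{A7}$$

Let $E_\theta=\{\sup_{t\le T}\mathcal M_t^\theta\ge K\}$, with $K\ge4$. Optional stopping gives $K\,\mathbb P(E_\theta)=\mathbb E[\mathcal M_T^\theta;E_\theta]$, whence

$$(K-\sqrt K)\,\mathbb P(E_\theta)\le\mathbb E[\mathcal M_T^\theta;\,\mathcal M_T^\theta\ge\sqrt K].$$

Integrate against $\theta^{-3}\mathrm d\theta$ and substitute $u=\theta\sqrt T$. The right-hand side becomes $\mathbb E[T\,J_K(B_T/\sqrt T);\,T>0]$, where

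$$J_K(y)=\int_0^\infty\cosh(uy)e^{-u^2/2}\,\mathbb 1_{\{\cosh(uy)e^{-u^2/2}\ge\sqrt K\}}\,\frac{\mathrm du}{u^3}.$$

The indicator vanishes unless $y^2\ge\log K$ and $u|y|\ge1$. For $y>0$, it follows that

$$J_K(y)\le\frac{y^2}4+\frac{e^{y^2/2}}2\int_{1/y}^\infty e^{-(u-y)^2/2}\frac{\mathrm du}{u^3}\sim\frac{\sqrt{2\pi}}2\,y^{-3}e^{y^2/2}\sim C_\star w(y)\qquad(y\to\infty).$$

For the first equivalence, the range $u\le y/2$ contributes at most $y^2e^{-y^2/8}$ to the integral, and dominated convergence handles the rest.

Since $J_K$ is even and vanishes for $y^2<\log K$, we get $J_K\le(1+o(1))C_\star w$ uniformly on $\mathbb R$ as $K\to\infty$. Now apply (A7). □

### Proof of Theorem 3.1

We may assume that $\mathbb E_0N<\infty$. Put $h_i=h(X_i)$ and

$$\Pi_n^\theta=\prod_{i\le n}(1+\theta h_i),\qquad\overline\Pi_n^\theta=\frac{\Pi_n^\theta+\Pi_n^{-\theta}}2,\qquad A_\theta=\Big\{\max_{n\le N}\overline\Pi_n^\theta\ge K\Big\},$$

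where $K>1$ will depend only on $\varepsilon$. Let $Z'=Z-\zeta(0)$. Since $N$ is almost surely finite under every $\mu_\theta$, a change of measure on each event $\{N=n\}$ gives

$$\frac{\zeta(\theta)+\zeta(-\theta)}2-\zeta(0)=\mathbb E_0[Z'(\overline\Pi_N^\theta-1)],\qquad\mathbb E_0[Z'^2\,\overline\Pi_N^\theta]\le v.\tag{A8}$$

We split the first expectation according to $A_\theta$.

*Step 1: the complement of $A_\theta$.* Let $\Gamma^2=(\sum_{i\le N}h_i)^2+b^2N$. Wald's second identity gives $\mathbb E_0\Gamma^2=(1+b^2)\mathbb E_0N$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,

$$e^{-\theta^2\Gamma^2}\le\overline\Pi_N^\theta\le\cosh(\theta\Gamma).$$

Thus $|\overline\Pi_N^\theta-1|\le K\min(1,\theta^2\Gamma^2)$ outside $A_\theta$. The integral of this bound against $\theta^{-2}\mathrm d\theta$ is at most $2K\Gamma$. This part therefore contributes at most

$$2K\,\mathbb E_0[|Z'|\Gamma]\le C\sqrt{v\,\mathbb E_0N}$$

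to the left-hand side of (4).

*Step 2: the event $A_\theta$.* Let $\beta(\theta)=\mathbb E_0[\overline\Pi_N^\theta;A_\theta]$. Since $|\overline\Pi_N^\theta-1|\le\overline\Pi_N^\theta+1$, the Cauchy-Schwarz inequality gives

$$\mathbb E_0\big[|Z'||\overline\Pi_N^\theta-1|;A_\theta\big]\le\sqrt{v\beta(\theta)}+\sqrt{v\,\mathbb P_0(A_\theta)} .$$

At its first crossing of $K$, the nonnegative martingale $\overline\Pi^\theta$ is at most $K(1+\eta b)$. Optional stopping yields $\beta(\theta)\le K(1+\eta b)\mathbb P_0(A_\theta)$. A second use of Cauchy-Schwarz bounds the contribution of $A_\theta$ to (4) by

$$\big(\sqrt{1+\eta b}+K^{-1/2}\big)\left(v\log(\eta/\delta)\int_0^\eta K\,\mathbb P_0(A_\theta)\frac{\mathrm d\theta}{\theta^3}\right)^{1/2}.\tag{A9}$$

*Step 3: comparison with Brownian motion.* We use the Skorokhod embedding by exits from random subintervals of $[-b,b]$ (Kallenberg, 2002, Chapter 14). It provides stopping times $T_n=d_1+\cdots+d_n$ for which the pairs $(d_i,B_{T_i}-B_{T_{i-1}})$ are independent and identically distributed. The increments have the law of $h(X)$, and $\mathbb Ed_i=1$, $\mathbb Ed_i^4\le Cb^8$.

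Place the seed and auxiliary independent uniform variables in the initial $\sigma$-field. We can then generate $X_i$ from the conditional law of $X$ given $h(X)=B_{T_i}-B_{T_{i-1}}$. The variable $T=T_N$ is a stopping time, and $\mathbb ET=\mathbb E_0N$ by Wald's identity.

Fix $\gamma>0$. The inequality $\log(1+u)\le u-u^2/2+u^3/3$ gives

$$\overline\Pi_n^\theta\le\mathcal M_{T_n}^\theta\exp\left(\frac{\theta^2}2\sum_{i\le n}(d_i-h_i^2)+\frac{n\theta^3b^3}3\right).$$

Let $n_\theta=\lceil\theta^{-5/2}\rceil$, and take $\eta_0$ so small that $n_\theta\theta^3b^3/3\le\gamma/2$ for $\theta\le\eta_0$. The variables $d_i-h_i^2$ are independent and centered. By Doob's inequality for fourth moments, the exponent is at most $\gamma$ for all $n\le n_\theta$, except with probability at most $Cn_\theta^2\theta^8\le C\theta^3$.

For later times, use $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$. The maximal inequality for the supermartingales $(\Pi_n^{\pm\theta})^{1/2}$ gives

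$$\mathbb P_0\Big(\sup_{n\ge n_\theta}\overline\Pi_n^\theta\ge K\Big)\le2e^{-n_\theta\theta^2/16}\le C\theta^3 .$$

Therefore $\mathbb P_0(A_\theta)\le\mathbb P(\sup_{t\le T}\mathcal M_t^\theta\ge Ke^{-\gamma})+C\theta^3$. For large $K$, Lemma A.1 yields

$$\int_0^\eta K\,\mathbb P_0(A_\theta)\frac{\mathrm d\theta}{\theta^3}\le e^\gamma(1+\gamma)C_\star\,\mathbb E_0N+CK\eta .$$

Choose $\gamma$ small, then $K$ large, then $\eta_0$ small. Since $N\ge1$, (A9) is then at most $\sqrt{(1+\varepsilon)C_\star v\,\mathbb E_0N\log(\eta/\delta)}$. Together with Step 1, this proves (4). □

### Proof of Proposition 3.1

In this proof, constants $C$ are absolute.

*The screening sample.* Let $E_n$ be the event that it survives size $n$. For every nonnegative symmetric function $\Phi$ of $Y_1,\ldots,Y_n$,

$$\mathbb E[\Phi;E_n]=\mathbb E[\Phi q_n].\tag{A10}$$

This is clear for $n=2$. For the induction step, fix $Y_{n+1}$ and apply the identity at size $n$ to $\Phi q_{n+1}/\overline q_{n+1}$. Symmetrization then replaces $q_n$ by $\overline q_{n+1}$, which proves (A10) at size $n+1$. In particular, $\mathbb P(E_n)=\mathbb Eq_n$, and the weight $\mathbb 1_{E_n}/q_n$ has mean $1$ and second moment $\mathbb E(1/q_n)$.

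Write $U_n=\overline Y_n^2-\widehat\sigma_n^2/n$, where $\widehat\sigma_n^2\in[0,2]$ is the unbiased sample variance. Then

$$\mathbb Eq_n\le\theta^2+1/n,\qquad1/q_n\le2n/\varepsilon.\tag{A11}$$

Let $z=n\theta^2$ be large. Hoeffding's inequality bounds the probability that $|\overline Y_n-\theta|>z^{-1/4}|\theta|$ by $2e^{-\sqrt z/2}$. Hence

$$\theta^2\,\mathbb E(1/q_n)\le\frac2{(1-z^{-1/4})^2-2/z}+\frac{4z}\varepsilon e^{-\sqrt z/2}\longrightarrow2\qquad(z\to\infty).\tag{A12}$$

Next, $\int(y^2-1)_+\phi(y)\,\mathrm dy=2\phi(1)$, and so

$$\mathbb E\big(n(\overline Y_n-\theta)^2-\widehat\sigma_n^2\big)_+-2\phi(1)\operatorname{Var}Y\to0$$

uniformly over distributions on $[-1,1]$. Indeed, along any sequence of distributions whose variances converge, Lindeberg's theorem and the weak law apply, and bounded fourth moments give uniform integrability. Expanding $\overline Y_n^2$ around $\theta$, we obtain for $n\ge n_0(\varepsilon)$

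$$\mathbb Eq_n\le\frac{\phi(1)\operatorname{Var}Y+\varepsilon}n+\theta^2+\frac{|\theta|}{\sqrt n}.\tag{A13}$$

*Mean and second moment.* Realize the screening sample, the tests and the $H_k$ independently. Let $\kappa$ be the first level at which a test would return $1$. By (A2) and (A3),

$$\mathbb P(\kappa=k)\le CL^{-3}k^{-3/2}\quad(k<\ell),\qquad\mathbb P(\kappa\ge k)\le Ct_k^{-6}\quad(k\ge2,\ \theta\ne0).$$

If $\theta\ne0$, then $\kappa<\infty$ almost surely. If $\theta=0$, the screening sample dies almost surely by (A11). In both cases the routine terminates.

Proposition 2.2(ii) gives $\mathbb EH_k=|\theta|$ and $\mathbb EH_k^2\le\theta^2+C(4^{-k}+\theta^2)/L$. Hence $\mathbb EZ=|\theta|$ and

$$\mathbb EZ^2=\sum_k\mathbb P(\kappa=k)\,\mathbb E(1/q_{n_k})\,\mathbb EH_k^2 .$$

By (A11), the terms with $k<\ell$ sum to at most $C/(\varepsilon L^2)$. For $k\ge\ell$, we have $n_k\theta^2>L/4$ and $\mathbb EH_k^2\le(1+C/L)\theta^2$. By (A12), $\mathbb EZ^2\le2+\varepsilon$ for large $L$.

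*Cost.* Let $|\theta|>0$ be small enough that $\ell\ge2$. The expected cost has four parts.

- Screening at levels $k<\ell$ costs at most $2+\sum_{2\le n\le L/\theta^2}\mathbb Eq_n$. By (A13), this is at most $2(\phi(1)\operatorname{Var}Y+\varepsilon)\log(1/|\theta|)+O_{\varepsilon,L}(1)$.
- The tests at these levels cost at most $C\sum_{k<\ell}4^k(\theta^2+1/n_k)\le C+C\ell/L$.
- Step 3 at these levels costs at most $C\ell\sum_{k<\ell}\mathbb P(\kappa=k)(\theta^2+1/n_k)n_k\le C\ell/L^2$.
- A level $k\ge\ell$ is entered with probability $\mathbb P(\kappa\ge k)\,\mathbb Eq_{n_{k-1}}\le Ct_k^{-6}\theta^2$, and then costs at most $CL4^kk^{3/4}$ on average. These levels contribute at most $CL\sum_{k\ge\ell}k^{3/4}t_k^{-4}\le CL\ell^{3/4}$.

Choosing $L$ large and then $\theta_0$ small completes the proof. □

### Proof of Theorem 3.2

For $\mu$ close to $\mu_0$, the function $g=g_\mu$ is affine between $a$ and $\xi_\tau(\mu)$. Thus

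$$\xi_\tau(\mu)=a+P_\mu\,g_\mu(a)+Q_\mu\,|g_\mu(a)|,\tag{A14}$$

where $P_\mu$ and $Q_\mu$ are the half-sum and half-difference of $1/D(a)$ and $1/D(a-)$. Both are Lipschitz in $\mu$, and $2Q_{\mu_0}\sqrt{V(\mu_0)}=\Delta$.

*(i)* Regress $\psi(X-a)$ on $1$ and $X$ under $\mu$. Let $d_\mu$ be the standard deviation of the residual, and let $h$ be the residual divided by $d_\mu$. As $\mu\to\mu_0$, we have $d_\mu\to\sqrt{V(\mu_0)}>0$, and $h$ stays uniformly bounded. For small $\theta$, $\mu_\theta=(1+\theta h)\mu$ lies in $\mathcal P$ and

$$g_{\mu_\theta}(a)=g_\mu(a)+\theta d_\mu .$$

Fix a small $\eta$ and put $\delta=|g_\mu(a)|/d_\mu$. For $\delta\le\theta\le\eta$, replacing $P_{\mu_{\pm\theta}},Q_{\mu_{\pm\theta}}$ by $P_\mu,Q_\mu$ in (A14) causes an error $O(\theta^2)$. Unbiasedness therefore gives

$$\frac{\zeta(\theta)+\zeta(-\theta)}2-\zeta(0)=Q_\mu d_\mu(\theta-\delta)+O(\theta^2),$$

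uniformly in $\mu$. The left-hand side of (4) is thus $(\Delta/2+o(1))\log(1/\delta)$.

We also have $\mathbb E_\theta(Z-\zeta(0))^2\le v+C\eta^2$. Theorem 3.1 gives

$$\liminf\frac{\mathbb E_\mu N}{\log(1/\delta)}\ge\frac{\Delta^2}{4(1+\varepsilon)C_\star(v+C\eta^2)} .$$

By (A1), $\log(1/\delta)\sim\log(1/|\xi_\tau(\mu)-a|)$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$ to obtain the stated bound.

At $\mu_0$ itself, the same half second difference is $\Delta\theta/2+O(\theta^2)$. Letting $\delta\downarrow0$ in (4) then forces $\mathbb E_{\mu_0}N=\infty$.

*(ii)* Let $c_0$ attain the minimum in (1) at $\mu_0$. Put $Y=(\psi(X-a)-c_0(X-m))/b$, with $b$ chosen so that $|Y|\le1$ on $S$. Under $\mu\in\mathcal P$, its mean is $\theta=g_\mu(a)/b$, and $\operatorname{Var}Y\to V(\mu_0)/b^2$ as $\mu\to\mu_0$.

Fix $\gamma\in(0,1)$ and set $\lambda=(1+\gamma)(2+\gamma)b^2Q_{\mu_0}^2/v$. Sum a Poisson$(\lambda)$ number of independent outputs of $\mathsf{Abs}(\gamma,L)$, with $L$ from Proposition 3.1, and divide by $\lambda$. The result $H$ has mean $|\theta|$ and variance at most $(2+\gamma)/\lambda$.

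Let $\widehat P$, $\widehat Q$ and $\overline Y$ be independent averages of $r$ copies of $(G_+(a)+G_-(a))/2$, $(G_+(a)-G_-(a))/2$ and $Y$. Return

$$Z=a+b\widehat P\,\overline Y+b\widehat QH .$$

By (A14), this is unbiased near $\mu_0$. As $\mu\to\mu_0$ in $\mathcal P$, the upper limit of its variance is at most $v/(1+\gamma)+O(1/r)$. For a large fixed $r$, the algorithm therefore belongs to $\mathcal A(v)$.

The three averages have bounded expected cost. By Proposition 3.1, the upper limit in (ii) is at most $\lambda(2\phi(1)V(\mu_0)/b^2+3\gamma)$. This tends to $\phi(1)\Delta^2/v$ as $\gamma\downarrow0$. □

### Proof of Theorem 3.3

*Step 1: a spike at the expectile.* Let $f_1\in\mathcal D$ be bounded and bounded away from $0$, with expectile $z\in(0,1)$. The four functions $1$, $y$, $\mathbb 1_{\{y>z\}}$ and $\psi(y-z)$ are linearly independent in $L^2[0,1]$. Choose $p$ in their span, orthogonal to the first three, with $\int p(y)\psi(y-z)\,\mathrm dy=1$.

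For small $\delta$, let $u_\delta$ be the uniform density on $[z-\delta,z+\delta]$, and let $\widetilde u_\delta$ be its orthogonal projection on this span. The inner products of $u_\delta$ with the four functions are bounded, so $\widetilde u_\delta$ is bounded uniformly in $\delta$. Choose $\omega_0\in(0,1/2]$ with $\omega_0|\widetilde u_\delta|\le f_1/2$. For $0<\omega\le\omega_0$,

$$f_2=f_1+\omega(u_\delta-\widetilde u_\delta)$$

belongs to $\mathcal D$, has expectile $z$, and satisfies $f_2\ge f_1/2+\omega u_\delta$.

Set $h=cp/f_2$, where $c=(\int p^2/f_2)^{-1/2}$. Off the spike, $f_2\le3f_1/2$. Hence $c$, $1/c$ and $\|h\|_\infty$ are bounded in terms of $f_1$ and $\tau$ for small $\delta$.

For $|\theta|\le\eta$ with $\eta$ small, the density $(1+\theta h)f_2=f_2+\theta cp$ lies in $\mathcal D$ and gives mass at least $\omega/4$ to each half of the spike. Under this density, $g(z)=c\theta$, while $D(z)$ does not depend on $\theta$.

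Apply (2) at $x=z$ for $\theta$ and for $-\theta$. The Newton-Raphson terms cancel. Since $g$ is $1$-Lipschitz and $D\le1$, the expectiles $\zeta(\theta)$ of these densities satisfy

$$\frac{\zeta(\theta)+\zeta(-\theta)}2-\zeta(0)\ge\frac{(2\tau-1)\omega}4(c\theta-\delta)_+\qquad(0<\theta\le\eta).$$

Now use (4) on $[\sqrt\delta,\eta]$. Any algorithm that is unbiased along this path, with $\mathbb E_\theta(Z-z)^2\le v$, satisfies

$$v\,\mathbb E_{f_2}N\ge c_1\,\omega^2\log(1/\delta)\tag{A15}$$

for all small $\delta$, uniformly in $\omega\le\omega_0$. Here $c_1>0$ depends only on $f_1$ and $\tau$.

*Step 2: proof of (ii).* Take $f_1=1$, $\omega=\omega_0$ and $\delta=1/M$. For large $M$, all densities on the path are at most $M$, and (A15) applies with $v=2$. Together with $N\ge1$ for bounded $M$, this gives the lower bound.

If $f\le M$, then

$$\mathcal I(\mu)^2\le\int_0^\infty\min(1,2Me^{-u})\,\mathrm du=1+\log(2M).$$

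The upper bound follows from (3), with $n$ the integer part of a large multiple of $\sqrt{\log M}$.

*Step 3: proof of (i).* Let $f^*$ be the decreasing rearrangement of $|f|$, and define

$$\|f\|=\int_0^1f^*(u)\Lambda(2/u)\,\mathrm du .$$

The weight is nonincreasing and integrable, so the functions of finite norm form a Banach space (Lorentz, 1951). We have $\|f\|_1\le\|f\|\le C\|f\|_\infty$. The set $\mathcal C=\{f\in\mathcal D:\|f\|<\infty\}$ is therefore a complete metric space.

Every $f\in\mathcal C$ satisfies (5). The first bound follows from $f^*(u)\le1/u$. The second follows from the rearrangement inequality $\int ff'\le\int f^*f'^*$, since the rearrangement of $y\mapsto\Lambda(1/|y-x|)$ is at most $\Lambda(2/u)$.

Suppose that an algorithm is unbiased, with finite variance and finite expected cost, at every $f\in\mathcal C$. Then

$$\mathbb E_f(Z^2+N)=\sup_n\mathbb E_f[\min(Z^2+N,n);\,N\le n]$$

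is finite on $\mathcal C$. It is lower semicontinuous, because each term of the supremum is continuous in total variation. By Baire's theorem, it is bounded by some $H<\infty$ on a nonempty relatively open set $\mathcal O\subset\mathcal C$.

The set $\mathcal O$ contains a density $f_1$ that is bounded and bounded away from $0$. To find one, mix an element of $\mathcal O$ with a small amount of the uniform density, and truncate it at a large height. Then add an affine function to restore its mass and mean. Both the truncation error in $\|\cdot\|$ and the affine correction tend to $0$ as the height increases.

Apply Step 1 to this $f_1$, with $\omega=A/\sqrt{\log(1/\delta)}$ for an arbitrary fixed $A>0$. Since

$$\|u_\delta\|=\int_0^1\Lambda(1/(\delta u))\,\mathrm du=o\big(\sqrt{\log(1/\delta)}\big),$$

we have $\|f_2-f_1\|\to0$ as $\delta\downarrow0$. For a small fixed $\eta$, the whole path $f_2+\theta cp$, $|\theta|\le\eta$, thus lies in $\mathcal O$ once $\delta$ is small.

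Inequality (A15) applies with $v=2H+2$ and gives $(2H+2)H\ge c_1A^2$. Since $A$ is arbitrary, this is a contradiction. □
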